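# State Complexity of Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

*Simulated annealing* looks for a good solution by a random walk whose willingness to make bad moves is set by a temperature. The walk seldom has time to reach equilibrium. What it does next therefore depends on the whole history of its cooling.

Blum, Dan and Seddighin proposed to summarize this history by a position in a small graph, the *monotone stationary graph*, under assumptions on how the walk moves between equilibria. We drop the assumptions and ask: "*How many states must a graph have if following a cooling schedule through it is to predict the success probability of that schedule?*"

For schedules of length $m$, the worst-case answer is $2^{\tilde\Theta(m^{4/9})}$. More precisely, after $a$ steps and with $b$ steps to come, $\tilde\Theta(\min\{a^{1/2},a^{1/3}b^{1/9}\})$ bits of the history matter. The upper bound holds for every search graph, and the model can be learned from simulations in time $2^{\tilde O(m^{4/9})}$. With random transitions the answer drops to $2^{\tilde\Theta(m^{1/3})}$, and no representation of any kind has a smaller exponent.

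## 1 Introduction

This paper asks how much simulated annealing (SA) remembers about the way it was cooled. SA [10] walks on a graph of candidate solutions, each with an energy that we wish to make large. At step $i$ it proposes a random neighbor. A proposal that loses no energy is accepted, and otherwise

$$\Pr[\text{a loss of }\Delta\text{ is accepted at step }i]=e^{-\Delta/t_i}.$$

The non-increasing sequence $\langle t_1,\dots,t_m\rangle$ is the *cooling schedule*.

Search graphs are usually exponentially large, so schedules are often studied on smaller models. Lumped Markov chains have long been used for this purpose [1]. Other work bounds the distance of the walk from equilibrium [9], or shows that staircase schedules achieve good convergence rates [6].

The work closest to ours is that of Blum, Dan and Seddighin [4]. They first bound, without assumptions, the number of instances needed to learn a good schedule. To compute one, they replace each instance by a *monotone stationary graph*. Its nodes are the stationary distributions of finitely many temperatures, and its edges say how many steps lead from one to another. A schedule is scored by the node it reaches. As they point out, this model leaves out schedules that profit from being away from equilibrium.

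We determine how many nodes such a graph needs in order to be correct for every instance and every schedule. To our knowledge this has not been asked before. The best bound we know from earlier work is $2^{\tilde O(\sqrt m)}$, which follows from the discretization in [4].

### 1.1 The Representation Problem

We use the setting of [4]. An *instance* consists of a finite directed graph with energies in $\{1,\dots,e_{\max}\}$, an initial distribution, and a set of acceptable nodes. Proposals are uniform over outgoing edges. For any sequence $\sigma$ of $m$ temperatures, $\mathsf{score}(\sigma)$ is the probability that the walk ends at an acceptable node.

A *state graph* has layers $W_0=\{w_0\},W_1,\dots,W_m$. Each $w\in W_{i-1}$ and each temperature $t$ determine a node $\mathsf{next}(w,t)\in W_i$. Each node of $W_m$ has a value in $[0,1]$. The graph is *$\epsilon$-accurate* if every cooling schedule leads from $w_0$ to a node whose value is within $\epsilon$ of its score. Thus $\log_2|W_a|$ is the number of bits kept about the first $a$ temperatures.

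For example, a monotone stationary graph on $k$ temperatures unrolls into a state graph with $O(k^2m)$ nodes per layer. It suffices to remember the furthest stationary distribution reached, the current temperature, and how often that temperature has been repeated.

The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $m$, $e_{\max}$ and $1/\epsilon$. In this overview $\epsilon$ is a small constant, and

$$\mu(a,b)=\min\{a^{1/2},\;a^{1/3}(b+1)^{1/9}\}.$$

### 1.2 Our Results and Techniques

**Step 1: From schedules to staircases.** Rounding a schedule to a staircase with $\tilde O(\sqrt m)$ pieces barely changes its score. Remembering the staircase gives a state graph with $2^{\tilde O(\sqrt m)}$ nodes. Section 2 recovers this consequence of [4] in the form we need later.

**Step 2: A lower bound with exponent $4/9$.** We use an instance on which the walk writes a noisy record of the schedule. Half of a schedule can carry about $m^{1/3}$ bits legibly. It can also carry $K\gg m^{1/3}$ bits faintly, so that any fixed signed sum of them can be estimated to within about $K^2/\sqrt m$.

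We let the first half carry $K$ faint bits and let the second half name a sum. With about $G=m^{1/3}$ bits, it can name a sum on which two distant strings differ by about $\sqrt{KG}$. This difference exceeds the noise until $K=m^{4/9}$.

**Theorem 3.4** [informal]. *Let $a+b=m$, with $a$ and $b$ at least polylogarithmic in $m$. For some instance, every accurate state graph has $2^{\tilde\Omega(\mu(a,b))}$ nodes in layer $a$.*

**Step 3: From $1/2$ to $4/9$.** A schedule affects the walk only through a vector of random acceptance thresholds. For a schedule of length $n$, a sample of $N$ such vectors carries only about $(Nn)^{1/3}$ bits about the schedule.

We use this fact twice. Applied to the future with $N=1$, it shows that about $b^{1/3}$ draws of the past thresholds predict the score under all continuations at once. Applied to those draws, it shows that about $(ab^{1/3})^{1/3}$ bits describe them.

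**Theorem 4.5** [informal]. *Every instance has an accurate state graph with $2^{\tilde O(\mu(a,m-a))}$ nodes in layer $a$, for all $a$ simultaneously.*

Replacing a random message by a sample of messages is the idea of Babai and Kimmel [2], and our version is Maurey's empirical method [12]. Paying separately for each draw, as in [2], would cost $m^{2/3}$ bits here. We save by describing the draws jointly, using a mixture over a net in the manner of Yang and Barron [13]. The layers are assembled by a variant of the logarithmic method of Bentley and Saxe [3].

The last two sections treat random transitions and the cost of building the model.

| Representation | Upper bound | Lower bound |
|---|---|---|
| State graph, from [4] | $2^{\tilde O(m^{1/2})}$ | |
| State graph | $2^{\tilde O(m^{4/9})}$ | $2^{\tilde\Omega(m^{4/9})}$ |
| Layer $a$, with $b$ steps to come | $2^{\tilde O(\mu(a,b))}$ | $2^{\tilde\Omega(\mu(a,b))}$ |
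| Randomized state graph | $2^{\tilde O(m^{1/3})}$ | $2^{\tilde\Omega(m^{1/3})}$ |

*Table 1: Numbers of nodes. The lower bounds use specially designed instances, and particular problems may have smaller models.*

## 2 Discretization and State Complexity

Fix an instance and $\epsilon\in(0,1/2)$, and put $\rho=\epsilon/(4m)$. Let $T$ be the geometric progression with ratio $1+\rho$ that starts at $1/\ln(1/\rho)$ and ends at its first term that is at least $e_{\max}/\rho$. Set

$$V=\ln(\max T/\min T),\qquad \lambda=\ln(m|T|).$$

Both are at least $1$ and are $\tilde O(1)$.

Round each temperature down to $T$, or up to $\min T$ if it is smaller than that. Every acceptance probability changes by at most $\rho$:

- Below $\min T$, both probabilities of accepting a loss are at most $\rho$.
- Above $\max T$, both are at least $1-\rho$.
- In between, $e^{-\Delta/t}$ is $1$-Lipschitz in $\ln t$.

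By coupling, the score changes by at most $\epsilon/4$. All graphs we construct round their input in this way.

Next we view SA as threshold accepting [7] with random thresholds. For $\sigma=\langle t_1,\dots,t_n\rangle$, let $P_\sigma$ be the law of independent exponential variables $X_1,\dots,X_n$ with means $t_1,\dots,t_n$. Accepting a loss $\Delta$ at step $i$ exactly when $\Delta\le X_i$ reproduces SA. Let $g(x)\in[0,1]$ be the success probability when the $m$ thresholds are fixed to $x$. Then

$$\mathsf{score}(\sigma)=\mathbb E_{P_\sigma}\,g .$$

Our upper bounds use only this identity. They therefore also apply to the average score over a distribution of instances.

We compare laws by the divergence $D(P\|Q)=\ln\mathbb E_Q(dP/dQ)^2$, which is additive over products. The Cauchy–Schwarz inequality gives

$$(\mathbb E_Pf)^2\le e^{D(P\|Q)}\,\mathbb E_Qf^2. \tag{1}$$

Since $D$ is at least the Kullback–Leibler divergence, Pinsker's inequality gives

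$$|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{D(P\|Q)}\qquad\text{for }0\le f\le1. \tag{2}$$

The *drop* of $\langle t_1,\dots,t_n\rangle$ is $\ln(t_1/t_n)$. Let $\mathcal S(n,v)$ be the set of non-increasing sequences in $T^n$ with drop at most $v$. Throughout, $n\le m$.

The *$K$-staircase* $\hat\sigma$ of $\sigma\in\mathcal S(n,v)$ is formed from left to right. A new piece begins whenever the temperature falls below $e^{-v/K}$ times the first temperature of the current piece. Every temperature is replaced by the first one of its piece.

**Lemma 2.1.** *For each integer $K\ge1$, the sequences in $\mathcal S(n,v)$ have at most $e^{\lambda K}$ different $K$-staircases, and $D(P_\sigma\|P_{\hat\sigma})\le nv^2/K^2$.*

**Proof.** Each new piece uses more than $v/K$ of the drop, so there are at most $K$ pieces. A staircase is determined by their starting positions and values. This leaves at most $(n|T|)^K$ possibilities.

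For exponential laws with means $t\le s$, put $z=\ln(s/t)$. Integration shows that the divergence of the first from the second is

$$\ln\frac{s^2}{t(2s-t)}=z-\ln(2-e^{-z}).$$

This vanishes at $z=0$ and has derivative $2(1-e^{-z})/(2-e^{-z})\le2z$. Hence it is at most $z^2$. Each of the $n$ coordinates has $z\le v/K$. ∎

**Corollary 2.2** (implicit in [4]). *Every instance has an $\epsilon$-accurate state graph with $2^{\tilde O(\sqrt m/\epsilon)}$ nodes.*

**Proof.** Remember the staircase of the input read so far, with $v=V$ and $K=\lceil4V\sqrt m/\epsilon\rceil$. The value of a final node is the score of its staircase. By (2), this adds an error of at most $\epsilon/4$. ∎

## 3 Lower Bound

We construct many beginnings of a schedule, nearly all pairs of which can be told apart by a suitable ending. In this section $m$ exceeds a sufficiently large absolute constant.

The search graph is the tree of binary words of length at most $m$, with loops at the leaves. The walk starts at the empty word. Every word $y$ of length less than $m$ has edges to $y0$ and $y1$. The energy of a word is $m+1$ minus its number of ones. We choose the acceptable words later.

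Put $p_i=e^{-1/t_i}$. Independently of the other steps, step $i$ writes $0$ with probability $1/2$, writes $1$ with probability $p_i/2$, and otherwise writes nothing. Every non-increasing sequence of numbers $p_i\in(0,1)$ comes from a cooling schedule.

Rejections leave no trace, but the zeros serve as an approximate clock. Let $Y_j$ be the number of ones in the final word that have exactly $j-1$ zeros before them. The following observation is proved in Appendix A.

**Observation 3.1.** *Let $32\ln m\le n\le m$, and suppose $|p_{i+1}-p_i|\le1/n$ for $i<n$. Let $I\subseteq[1,n/4]$ be an interval of integers with $|I|\ge\sqrt{n\ln m}$, and fix weights $u_j\in[-1,1]$. With probability at least $1-4/m^3$,*

$$\Big|\sum_{j\in I}u_j(Y_j-p_{2j})\Big|\le9\sqrt{|I|\ln m}.$$

The observation does not require monotonicity. Since the steps are independent, it also applies to the reversed word and the reversed schedule.

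We now encode a string $x\in\{0,1\}^k$ in $n$ steps, where $1\le k\le n/16$. Let $\ell=\lfloor n/(8k)\rfloor\ge n/(16k)$, and split the first $4\ell k$ positions into $k$ blocks of length $4\ell$. Define a ramp $R_x$ on $\{0,\dots,n\}$ with $R_x(0)=0$. In block $h$, it rises by $1/n$ at each of the first $2\ell$ positions if $x_h=1$, and at each of the last $2\ell$ positions if $x_h=0$. Elsewhere it stays constant. Thus $0\le R_x\le1/4$.

On block $h$, the difference $R_x-R_{\mathbf 0}$ is $x_h$ times a tent of height $2\ell/n$. With $I_h=\{2\ell(h-1)+1,\dots,2\ell h\}$, we get

$$\sum_{j\in I_h}\big(R_x(2j)-R_{\mathbf 0}(2j)\big)=\frac{2\ell^2}{n}\,x_h. \tag{3}$$

We say that *the first $n$ steps carry $x$* if $p_i=3/4-R_x(i)$ for $i\le n$. We say that *the last $n$ steps carry $x$* if $p_{m+1-i}=1/4+R_x(i)$ for $i\le n$. A beginning of the first kind followed by an ending of the second kind is a cooling schedule.

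In the first case we estimate $x$ from the final word by

$$\hat x_h=\frac{n}{2\ell^2}\sum_{j\in I_h}\Big(\frac34-Y_j-R_{\mathbf 0}(2j)\Big).$$

In the second case we compute $Y_j$ from the reversed word and replace $3/4-Y_j$ by $Y_j-1/4$.

**Lemma 3.2.** *Let $n\ge\ln^9m$, and suppose the first or the last $n$ steps carry $x\in\{0,1\}^k$.*

*(i) For each fixed $u\in\{-1,1\}^k$, with probability at least $1-4/m^3$,*
$$|\langle u,\hat x-x\rangle|\le576\,k^2\sqrt{(\ln m)/n}.$$

*(ii) If $k\le n^{1/3}/\ln m$, then rounding the coordinates of $\hat x$ gives $x$ with probability at least $1-4/m^2$.*

**Proof.** The two cases differ only by a reversal and a sign, so consider the first. By (3),

$$\hat x_h-x_h=\frac n{2\ell^2}\sum_{j\in I_h}(p_{2j}-Y_j),\qquad\text{where}\quad\frac n{2\ell^2}\le\frac{128k^2}{n}.$$

For (i), apply Observation 3.1 to $I_1\cup\dots\cup I_k$, with weight $u_h$ on $I_h$. This interval has between $n/8$ and $n/4$ elements, and the bound follows.

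For (ii), apply it to each $I_h$. This is allowed because $2\ell\ge n/(8k)\ge\sqrt{n\ln m}$. Since $2\ell\le n/(4k)$, we obtain

$$|\hat x_h-x_h|\le576\sqrt{k^3(\ln m)/n}\le576/\ln m<1/2.$$

A union bound over $h$ finishes the proof. ∎

Next we need signed sums that have short names and separate distant strings. Let $K=GH$, where $H$ is a power of two. Let $\mathcal U\subseteq\{-1,1\}^K$ consist of all concatenations of $G$ rows of the $H\times H$ Hadamard matrix, each taken with either sign. Then $|\mathcal U|=(2H)^G$.

**Lemma 3.3.** *If $x,x'\in\{0,1\}^K$ differ in at least $K/4$ coordinates, then some $u\in\mathcal U$ has $\langle u,x-x'\rangle\ge K/(4\sqrt H)$.*

**Proof.** Split $x-x'$ into $G$ groups of length $H$, and suppose one group has $d$ nonzero entries. Its squared inner products with the $H$ rows sum to $Hd$. So some signed row has inner product at least $\sqrt d\ge d/\sqrt H$ with it. Choose such a row in each group and add. ∎

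**Theorem 3.4.** *Let $a+b=m$ with $a,b\ge\ln^9m$. There is an instance with $e_{\max}=m+1$ for which every $0.49$-accurate state graph satisfies*

$$\ln|W_a|=\Omega\big(\mu(a,b)/\ln^2m\big).$$

*In particular, some instance requires $2^{\tilde\Omega(m^{4/9})}$ nodes.*

**Proof.** Let $G=\lfloor\min\{a^{1/2},b^{1/3}\}/\ln^3m\rfloor\ge1$. Let $H\ge1$ be the largest power of two with $G^2H^3\le a/\ln^2m$. Put $K=GH$ and $\Gamma=K/(4\sqrt H)$. Then

$$K\sqrt H\le\frac{\sqrt a}{\ln m},\qquad K^3>\frac{Ga}{8\ln^2m}. \tag{4}$$

The second inequality gives $K=\Omega(\mu(a,b)/\ln^2m)$.

A *query* is a pair $(u,\theta)$ with $u\in\mathcal U$ and $\theta$ an integer in $[-K,K]$. Queries can be encoded by strings of a common length $O(G\ln m)$, which is at most $b^{1/3}/\ln m$. We consider schedules whose first $a$ steps carry a string $x\in\{0,1\}^K$ and whose last $b$ steps carry a query.

To decide whether a word is acceptable, compute both estimates from it and round the second. Accept if the result encodes a query $(u,\theta)$ and

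$$|\langle u,\hat x\rangle-\theta|<\Gamma/2.$$

By Lemma 3.2 and (4), with probability at least $1-1/m$ the query is decoded correctly and

$$|\langle u,\hat x-x\rangle|\le576K^2\sqrt{\frac{\ln m}{a}}\le\frac{576K}{\sqrt{H\ln m}}<\frac\Gamma2.$$

Suppose $x$ and $x'$ differ in at least $K/4$ coordinates. Take $u$ from Lemma 3.3 and let $\theta=\langle u,x\rangle$. With this query as the ending, $x$ has score at least $1-1/m$ and $x'$ has score at most $1/m$. The two beginnings must therefore reach different nodes of $W_a$.

Consequently, the strings that reach any one node lie in a Hamming ball of radius $K/4$. By Hoeffding's inequality, such a ball has at most $2^Ke^{-K/8}$ elements. Hence $|W_a|\ge e^{K/8}$. For the last claim take $a=\lfloor m/2\rfloor$. ∎

The theorem also holds for undirected trees. Give every internal node $m^2$ children of each kind and make all edges undirected. The probability of ever proposing a parent is at most $1/(2m)$, so each score changes by at most that much.

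## 4 Improved Upper Bound

We first bound the number of ways to fill one segment of a schedule that the future can distinguish. We then use this bound to build all the layers. The first lemma makes the cube-root cost of Step 3 precise.

**Lemma 4.1.** *For all $n$, $v$ and integers $N\ge1$, there is a probability measure $Q$ on $(\mathbb R_+^n)^N$ such that every $\sigma\in\mathcal S(n,v)$ satisfies*

$$D(P_\sigma^{\otimes N}\|Q)\le2\lambda\big(1+(Nnv^2)^{1/3}\big).$$

**Proof.** Let $K=1+\lfloor(Nnv^2)^{1/3}\rfloor$, and let $Q$ be the uniform mixture of $P_{\hat\sigma}^{\otimes N}$ over all $K$-staircases. By Lemma 2.1, $Q\ge e^{-\lambda K}P_{\hat\sigma}^{\otimes N}$ for each of them. The divergence is therefore at most $\lambda K+Nnv^2/K^2\le2\lambda K$. ∎

Fix a prefix $\pi$, a segment length $n$ and a future length $b$, with $|\pi|+n+b=m$. For thresholds $x\in\mathbb R_+^n$ and $y\in\mathbb R_+^b$, and a segment $\sigma\in T^n$, define

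$$f_x(y)=\mathbb E_{X'\sim P_\pi}\,g(X',x,y),\qquad F_\sigma(y)=\mathbb E_{X\sim P_\sigma}\,f_X(y).$$

Let $Q_b$ be the measure that Lemma 4.1 gives for $\mathcal S(b,V)$ and $N=1$. For $b=0$ it is the measure on a single point. Let $q$ be the least even integer that is at least $2\lambda(1+(bV^2)^{1/3})$. Write $\|\cdot\|$ for the norm of $L_q(Q_b)$, and set

$$d(\sigma,\sigma')=\|F_\sigma-F_{\sigma'}\|.$$

This one distance controls every continuation.

**Lemma 4.2.** *For every non-increasing $\tau\in T^b$,*

$$|\mathsf{score}(\pi\sigma\tau)-\mathsf{score}(\pi\sigma'\tau)|\le e\cdot d(\sigma,\sigma').$$

**Proof.** The left side is at most $\mathbb E_{P_\tau}h$, where $h=|F_\sigma-F_{\sigma'}|$. We have $D(P_\tau\|Q_b)\le q$. Jensen's inequality and (1) give

$$(\mathbb E_{P_\tau}h)^q\le(\mathbb E_{P_\tau}h^{q/2})^2\le e^q\,\mathbb E_{Q_b}h^q.$$

Take $q$-th roots. ∎

**Lemma 4.3.** *Let $0<\delta\le1$. If the members of $\mathcal R\subseteq\mathcal S(n,v)$ have pairwise distances greater than $\delta$, then*

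$$\ln|\mathcal R|\le O(\lambda)\cdot\Big(1+\min\Big\{\frac{v\sqrt n}{\delta},\ \Big(\frac{qnv^2}{\delta^2}\Big)^{1/3}\Big\}\Big).$$

**Proof.** For the first bound take $K=1+\lfloor2v\sqrt n/\delta\rfloor$. Lemma 2.1 and (2) give $|F_\sigma-F_{\hat\sigma}|\le\delta/2$ everywhere. The members of $\mathcal R$ thus have different $K$-staircases, and $|\mathcal R|\le e^{\lambda K}$.

For the second bound let $N=\lceil4q/\delta^2\rceil$. For a tuple $\mathbf x=(x^1,\dots,x^N)$ of threshold vectors, put $\bar f_{\mathbf x}=\frac1N\sum_kf_{x^k}$, and define

$$A_\sigma=\{\mathbf x:\ \|\bar f_{\mathbf x}-F_\sigma\|\le\delta/2\}.$$

By the triangle inequality, the sets $A_\sigma$ for $\sigma\in\mathcal R$ are disjoint. We show that one probability measure gives substantial mass to each.

Draw $\mathbf x$ from $P_\sigma^{\otimes N}$. For each fixed $y$, Hoeffding's inequality gives

$$
\mathbb E\,|\bar f_{\mathbf x}(y)-F_\sigma(y)|^q
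\le\int_0^\infty 2q\,s^{q-1}e^{-2Ns^2}\,ds
=\frac{2\,(q/2)!}{(2N)^{q/2}}
\le2\Big(\frac q{4N}\Big)^{q/2}
\le2\Big(\frac\delta4\Big)^q.
$$

Integrating over $y\sim Q_b$ and applying Markov's inequality, we get

$$P_\sigma^{\otimes N}(A_\sigma)\ge1-2^{1-q}\ge1/2.$$

Now let $Q$ be the measure from Lemma 4.1 for $n,v,N$, and let $C=2\lambda(1+(Nnv^2)^{1/3})$. Inequality (1), applied to the indicator of $A_\sigma$, gives $Q(A_\sigma)\ge e^{-C}/4$. Disjointness implies $|\mathcal R|\le4e^C$. ∎

Our graph will repeatedly replace a final segment of the history by a representative. Replacing the entire history at every step would accumulate too much error, so we use the following system of segments. It is constructed in Appendix B.

**Observation 4.4.** *Let $L=\lfloor\log_2m\rfloor+2$. There are integers $0\le c(i)<i$, for $1\le i\le m$, with these properties.*

*(i) If $c(i)<j<i$, then $c(j)\ge c(i)$.*

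*(ii) Each position lies in at most $2L$ of the intervals $(c(i),i]$.*

*(iii) The chain $i,c(i),c(c(i)),\dots$ has at most $L$ positive members. Each such member $j$ satisfies $m-j\le2(m-i)$.*

**Theorem 4.5.** *Every instance has an $\epsilon$-accurate state graph such that, for all $1\le a\le m$,*

$$\ln|W_a|\le\tilde O\Big(\min\big\{\epsilon^{-1}a^{1/2},\ \epsilon^{-2/3}a^{1/3}(m-a+1)^{1/9}\big\}\Big).$$

*In particular, $2^{\tilde O(\epsilon^{-2/3}m^{4/9})}$ nodes suffice.*

**Proof.** The nodes of $W_i$ will be non-increasing sequences in $T^i$, with $w_0$ empty. Each node thus stands for an actual distribution of the walk.

*Construction.* Given $W_{i-1}$, process in any order the pairs $w\in W_{i-1}$ and $t\in T$ for which $wt$ is non-increasing. Write $wt=\pi\sigma$ with $|\pi|=c(i)$. Let $v$ be the drop of $\sigma$, and set

$$\delta=\frac{\epsilon}{30L}\Big(\frac vV+\frac1m\Big).$$

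Keep one list, initially empty, for each choice of $\pi$ and of the first and last entries of $\sigma$. These data determine $d$ and $\delta$.

Compare $\sigma$ with the members of its list. A comparison must answer "near" if the distance is at most $\delta$, and "far" if it exceeds $2\delta$. In between, either answer is allowed.

- If some member $\sigma'$ is near, set $\mathsf{next}(w,t)=\pi\sigma'$.
- Otherwise add $\sigma$ to the list and set $\mathsf{next}(w,t)=\pi\sigma$.

Let $W_i$ be the set of resulting sequences. They are non-increasing, because a replacement preserves both ends of the segment. Moreover $\mathsf{next}(w,t)$ always ends in $t$. A cooling schedule therefore uses only the transitions just defined, and the others may be set arbitrarily.

*Size.* By property (i), steps $c(i)+1,\dots,i-1$ leave the first $c(i)$ entries unchanged. Every prefix $\pi$ used in layer $i$ therefore belongs to $W_{c(i)}$. If $M_i$ is the length of the longest list in layer $i$, then

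$$|W_i|\le|W_{c(i)}|\cdot|T|^2\cdot M_i .$$

The members of a list have pairwise distances greater than $\delta$, so Lemma 4.3 bounds $M_i$. Iterate the inequality along the chain that starts at $a$. By (iii) there are at most $L$ terms, and in each of them

$$n\le a,\qquad q=\tilde O\big((m-a+1)^{1/3}\big),\qquad v/\delta\le30LV/\epsilon.$$

This gives the stated bound.

*Accuracy.* Give each node of $W_m$ a value within $\epsilon/4$ of its own score. Let $\langle t_1,\dots,t_m\rangle\in T^m$ be a cooling schedule that visits $w_0,\dots,w_m$. Let $v_i$ and $\delta_i$ be the parameters used at step $i$, and put

$$s_i=\mathsf{score}(w_i\,t_{i+1}\cdots t_m).$$

Lemma 4.2 gives $|s_i-s_{i-1}|\le2e\delta_i$.

By (i), any interval replaced before step $i$ that contains position $c(i)+1$ starts at that position. The entry there is thus still $t_{c(i)+1}$, and

$$v_i=\sum_{c(i)<j<i}\ln(t_j/t_{j+1}).$$

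Property (ii) now gives $\sum_iv_i\le2LV$. Since $L\ge2$,

$$|s_m-s_0|\le\frac{2e\,\epsilon}{30L}(2L+1)\le\frac\epsilon2 .$$

Rounding to $T$ and the choice of final values each add at most $\epsilon/4$. ∎

## 5 A Randomized Model for SA Algorithms

Lumped Markov chains suggest a second kind of model. In a *randomized state graph*, $\mathsf{next}(w,t)$ is a probability distribution on the next layer. The prediction is the expected value of the final node. This freedom changes the exponent.

**Theorem 5.1.** *Every instance has an $\epsilon$-accurate randomized state graph with $2^{\tilde O(m^{1/3}+m^{1/6}/\epsilon)}$ nodes.*

**Proof.** The graph selects thresholds from stored lists by importance resampling, as in [8], and remembers only their indices.

First convert the input to its staircase as in Corollary 2.2, with $K_0=\lceil4V\sqrt m/\epsilon\rceil$. This can be done while reading. Together with rounding to $T$, it changes the score by at most $\epsilon/2$.

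Let $K=\lceil(mV^2)^{1/3}\rceil$ and cut the staircase into blocks. A block ends when it has $\lceil m/K\rceil$ steps, when the next temperature is below $e^{-V/K}$ times its first, or when the input ends. There are at most $2K$ blocks, each with at most $1+K_0/K$ distinct temperatures. For a block $\sigma$, let $\bar\sigma$ repeat its first temperature throughout. The first coordinates agree, so the calculation in Lemma 2.1 gives

$$D(P_\sigma\|P_{\bar\sigma})\le(m/K)(V/K)^2\le1.$$

The *type* of a block consists of its starting position, length and first temperature. For each type, independently draw a list $x^1,\dots,x^M$ of independent samples from $P_{\bar\sigma}$, where $M=\lceil128K^2/\epsilon^2\rceil$. When a block $\sigma$ ends, the graph selects an index $k$ with probability proportional to $r_k=(dP_\sigma/dP_{\bar\sigma})(x^k)$.

A node stores the current block, together with the types and selected indices of the earlier blocks. This takes $\tilde O(K+K_0/K)$ bits. The final value is $g$ applied to the concatenation of the selected thresholds.

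For $0\le f\le1$, the average $\frac1M\sum_kr_kf(x^k)$ has expectation $\mathbb E_{P_\sigma}f$. Moreover,

$$\mathbb E\left|\frac{\sum_kr_kf(x^k)}{\sum_kr_k}-\frac1M\sum_kr_kf(x^k)\right|\le\mathbb E\Big|1-\frac1M\sum_kr_k\Big|\le\sqrt{\frac{e-1}{M}}.$$

Averaged over the list, the selected vector is therefore within total variation distance $\sqrt{2/M}$ of $P_\sigma$. Different blocks use independent lists. So for each fixed schedule, the prediction averaged over the lists has an additional error of at most $2K\sqrt{2/M}\le\epsilon/4$.

Finally we fix the lists by Newman's argument [11]. Draw $O(m\lambda/\epsilon^2)$ independent systems of lists. Hoeffding's inequality and a union bound over $T^m$ show that, for some outcome, their average prediction is within $\epsilon/4$ of its expectation for every schedule. The graph picks one of these systems at random in its first step and remembers the choice. ∎

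The exponent $1/3$ cannot be improved, even if the model need not be a graph.

**Theorem 5.2.** *For some instance with $e_{\max}=m+1$, every $1/4$-accurate randomized state graph has $2^{\tilde\Omega(m^{1/3})}$ nodes. Moreover, any encoding of such instances from which all scores can be recovered within $1/4$ uses $2^{\tilde\Omega(m^{1/3})}$ bits on some instance.*

**Proof.** Use the tree of Section 3 with $n=\lfloor m/2\rfloor$ and $k=\lfloor n^{1/3}/\ln m\rfloor$. Let the first $n$ steps carry $x\in\{0,1\}^k$, and let the remaining steps carry $x'\in\{0,1\}^k$. By Lemma 3.2, both are decoded correctly with probability at least $1-1/m$.

Accept a word if its two decoded strings have odd inner product. A $1/4$-accurate graph then yields a communication protocol. A player holding $x$ samples a node of $W_n$ and sends it. A player holding $x'$ continues from that node and outputs $1$ with probability equal to the final value. The error is at most $1/4+1/m\le1/3$. Every randomized protocol for the inner product modulo two of $k$-bit strings with error $1/3$ sends $\Omega(k)$ bits [5]. Hence $|W_n|\ge2^{\Omega(k)}$.

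For the second claim, choose a set $A\subseteq\{0,1\}^k$ and accept a word if its first decoded string lies in $A$. Two different sets give scores that differ by at least $1-2/m$ on some schedule. All $2^{2^k}$ of these instances therefore need different encodings. ∎

## 6 Learning a State Graph

The graph of Theorem 4.5 can be built without inspecting the whole search graph. We assume that we can draw an initial node and a random neighbor, and can query the energy and acceptability of a node. These operations let us run the walk with any prescribed thresholds.

**Theorem 6.1.** *With probability at least $1-2^{-m}$, a state graph satisfying Theorem 4.5 can be built with $2^{\tilde O(\epsilon^{-2/3}m^{4/9})}$ time and oracle calls.*

**Proof.** We must implement the comparison of $\sigma$ with $\sigma'$ after a prefix $\pi$. Draw $y$ from $Q_b$, which is an explicit mixture of $2^{\tilde O(m^{1/3})}$ product laws. Make $q$ independent pairs of runs, one beginning with $\pi\sigma$ and one with $\pi\sigma'$, all ending with the thresholds $y$. Multiply the $q$ differences of success indicators. The product lies in $[-1,1]$. Since $q$ is even, its expectation is $d(\sigma,\sigma')^q$.

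Averaging $O(\delta^{-2q}\ln(2/\gamma))$ such products estimates this number within $\delta^q$, except with probability $\gamma$. Answer "near" exactly when the estimate is at most $2\delta^q$. This is a valid comparison because $(2\delta)^q\ge4\delta^q$. Since $\delta\ge\epsilon/(30Lm)$ and $q=\tilde O(m^{1/3})$, it costs $2^{\tilde O(m^{1/3})}\ln(2/\gamma)$.

As long as all answers are valid, layer $i$ needs at most $|W_{i-1}||T||W_i|$ comparisons, and Theorem 4.5 bounds these sizes. Each final value needs $O(\epsilon^{-2}\ln(2/\gamma))$ ordinary runs. Choose $\gamma$ to be $2^{-m}$ divided by the resulting bound on the number of estimates, and apply a union bound. ∎

## A Omitted Proofs of Section 3

**Proof of Observation 3.1.** Let $A_i$ and $B_i$ indicate that step $i$ writes a one and a zero, respectively. Put $Z_i=B_1+\dots+B_i$ and $r=\sqrt{2n\ln m}$. By Hoeffding's inequality and a union bound, with probability at least $1-2/m^3$,

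$$|Z_i-i/2|\le r\qquad\text{for all }0\le i\le n. \tag{5}$$

We have $r\le n/4$. So under (5), for every $j\le n/4$ the $j$-th zero is written at a step $i_j\le n$ with $|i_j-2j|\le2r$.

Set $u_j=0$ outside $I$. Let $I'$ be the set of steps $i\le n$ such that $|(i-1)/2-(j-1)|\le r$ for some $j\in I$. This set is deterministic, and $|I'|\le2|I|+4r\le8|I|$. Define

$$S=\sum_{i\in I'}u_{Z_{i-1}+1}\,(A_i-p_iB_i).$$

Each term has absolute value at most $1$ and has mean zero given the earlier steps. By Azuma's inequality, $|S|\le7\sqrt{|I|\ln m}$ except with probability $2m^{-49/16}\le2/m^3$.

Under (5), the set $I'$ contains every step with $Z_{i-1}+1\in I$. Grouping the steps by this value gives

$$S=\sum_{j\in I}u_j(Y_j-p_{i_j}).$$

Replacing each $p_{i_j}$ by $p_{2j}$ changes the sum by at most $2r|I|/n$. Since $|I|\le n/4$, this is at most $\sqrt{2|I|\ln m}$. The claim follows because $7+\sqrt2<9$. ∎

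## B Omitted Proofs of Section 4

**Proof of Observation 4.4.** Call $0$, $m$, and the positive integers of the form $m-2^k$ with $k\ge0$ *checkpoints*. At most $L$ checkpoints are positive, and for each of these we set $c(i)=0$. For any other $i$, let $z$ be the last checkpoint before $i$. Set $c(i)=i-2^\nu$, where $2^\nu$ is the largest power of two dividing $i-z$.

Property (i) is immediate when $i$ is a checkpoint. Otherwise write $j=c(i)+s$ with $0<s<2^\nu$. Then $j$ is not a checkpoint, and $z$ is the last checkpoint before it. Since $2^\nu$ divides $c(i)-z$, the largest power of two dividing $j-z$ also divides $s$. Hence $c(j)\ge j-s=c(i)$.

For (ii), a position lies in at most $L$ intervals that end at checkpoints. The remaining intervals lie between consecutive checkpoints, and those of equal length are disjoint. Their lengths are powers of two, so fewer than $L$ of them contain any given position.

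Property (iii) is immediate when $i$ is a checkpoint. Otherwise, each application of $c$ deletes one nonzero binary digit of $i-z$. The chain reaches $z$ in at most $L-1$ steps, and it moves to $0$ next if $z>0$. The checkpoint after $z$ is at distance at least $(m-z)/2$ from $m$, and it lies beyond $i$. Every positive member $j$ of the chain therefore satisfies $m-j\le m-z\le2(m-i)$. ∎
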